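\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Talagrand's Inequality for Markov Chains with Bounded Hitting Times of Large Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skorski's work on the missing mass (2020) suggests that $n$ steps of a Markov chain concentrate like $n/T$ independent samples, where $T$ is the worst expected time to hit a set of stationary measure at least one half. We establish this principle for Talagrand's inequality on suprema of bounded empirical processes.

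The Markovian versions of this inequality known to us give up part of its strength. They either replace the weak variance by the strong variance, or lose a factor $\log n$ and measure deviations from a multiple of the mean.

We remove these losses for every chain with $T<\infty$, from any start, and without reversibility or aperiodicity. The new step is to edit regeneration blocks at their ends instead of resampling them. We obtain a) a two-sided Talagrand inequality around the true mean, with the asymptotic variance and a Gaussian constant arbitrarily close to optimal, b) a bound on that mean by IID samples of size at most $\lceil n/T\rceil$, and, for finite chains, c) Bernstein-type bounds for occupancy statistics and d) a characterization of $T$, up to constants, by the concentration of symmetric statistics.
\end{abstract}

\section{Introduction}

\subsection{Convex Functions of a Sample}

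Let $n_y$ count the occurrences of the symbol $y$ in a sample from a source with stationary distribution $\pi$. The missing mass $\sum_y\pi(y)(1-n_y)_+$ is a convex function of these counts. Skorski~\cite{skorski2020} approached its upper tail for Markov chains through a comparison with an IID problem. The chain enters only through the hitting time $T$ of large sets~\cite{alw,gkop}.

Many other statistics are convex in the counts, such as the total variation error of the empirical distribution or the worst generalization error over a class of predictors. To treat them together, let $f$ map the states into a finite-dimensional normed space, with
\begin{align}\label{eq:f}
\pi(f)=0,\qquad \sup_y\|f(y)\|\leqslant 1 .
\end{align}
We study $S_n=\sum_{t=1}^n f(X_t)$. With the maximum norm, $\|S_n\|$ is the supremum of an empirical process. Its \emph{weak variance} is
\begin{align}\label{eq:sigma}
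\sigma^2=\sup_{\|u\|_*\leqslant1}\sigma^2(u),\quad
\sigma^2(u)=\lim_{n\to\infty}\frac{\E_\pi\langle u,S_n\rangle^2}{n}.
\end{align}

\subsection{Proof Outline for IID}

For IID samples, Talagrand's inequality~\cite{talagrand} with the constants of~\cite{bousquet,kleinrio} says that $Z=\|S_n\|$ satisfies
\begin{align}\label{eq:iid}
|Z-\E Z|\leqslant\sqrt{2(n\sigma^2+2\E Z)x}+Cx
\end{align}
with probability at least $1-2\e^{-x}$.

The entropy method of Ledoux~\cite{ledoux,blm} proves such bounds in three steps. The entropy of $\e^{\lambda Z}$ is split into the effects of resampling single observations. By convexity, the squares of these effects are controlled by one supremum over $u$. Symmetrization then bounds that supremum in terms of $n\sigma^2$ and $\E Z$. The argument relies on the fact that each resampling moves $S_n$ by a bounded amount.

\subsection{Our Result - Markov Chains}

Let $X_0,X_1,\ldots$ be a Markov chain on a standard Borel space $\mathcal X$, with kernel $P$, stationary distribution $\pi$ and any initial distribution. Write $\tau_B=\min\{t\geqslant0:X_t\in B\}$ and
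\begin{align}\label{eq:T}
T=\max\Big\{1,\ \sup_{y}\sup_{B:\,\pi(B)\geqslant1/2}\E_y\tau_B\Big\}.
\end{align}
We assume throughout that $T<\infty$. This holds for all finite irreducible chains, including periodic ones. It also holds for all uniformly ergodic chains, where $T=O(t_{\rm mix})$.

\begin{quote}
\textbf{Problem}: Does \Cref{eq:iid} hold for Markov chains, with $T$ as the only price of dependence?
\end{quote}

The natural attempt is to cut the path into regeneration blocks and resample those. A typical block has length of order $T$, but the longest has length of order $T\log(n/T)$, and a supremum may select exactly the long blocks. Truncating them puts a logarithm into the bound. Our main result shows that this loss is avoidable.

\begin{theorem}[Talagrand's Inequality for Markov Chains]\label{thm:main}
For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. Let $T<\infty$, let $f$ satisfy \Cref{eq:f}, and let $Z=\Psi(S_n)$ with $\Psi$ convex and $1$-Lipschitz. For every initial distribution, $n\geqslant1$ and $x\geqslant0$, with probability at least $1-C_\epsilon\e^{-x}$,
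\begin{multline}\label{eq:main}
|Z-\E Z|\leqslant(1+\epsilon)\sqrt{2n\sigma^2x}\\
+C_\epsilon\Big(\sqrt{T\,\E\|S_n\|\,x}+Tx\Big).
\end{multline}
\end{theorem}

\begin{remark}[The Gaussian Term]
By the central limit theorem, the factor $1+\epsilon$ cannot be replaced by a number below $1$. We make no attempt to optimize $C_\epsilon$.
\end{remark}

The expectation in \Cref{eq:main} can in turn be estimated from independent data.

\begin{theorem}[Majorization of the Mean by IID]\label{thm:iid}
Let $T<\infty$ and let $f$ satisfy \Cref{eq:f}. Put $a_j=\E\|\sum_{i=1}^jf(\tilde Y_i)\|$, where the $\tilde Y_i$ are IID with law $\pi$. For an absolute constant $C$ and every initial distribution,
\begin{align}\label{eq:hardy}
\E\|S_n\|\leqslant CT\bigg(1+\sum_{j=1}^{\lceil n/T\rceil}\frac{a_j}{j}\bigg).
\end{align}
\end{theorem}

\begin{remark}[The Sum Is Needed]
Consider a chain which jumps to a uniform state with probability $p\leqslant1/2$ and otherwise stays put, so that $T\asymp1/p$. Take $f(y)=\delta_y-\pi$ with the maximum norm. As the alphabet grows, $a_j\to1$, while $\|S_n\|$ approaches the longest sojourn. For $n\geqslant2T$ both sides of \Cref{eq:hardy} are then of order $T\log(n/T)$.
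\end{remark}

\subsection{Discussion and Applications}

\subsubsection{Earlier Bounds}
Samson~\cite{samson}, building on Marton~\cite{marton}, proved concentration of suprema around the mean under uniform mixing. His variance term is the strong variance $\E\sum_t\|f(X_t)\|^2$, which can be of order $n$ even when $\sigma^2$ is negligible.

Adamczak~\cite{adamczak} obtained the weak variance by regeneration; see also~\cite{ab}. These bounds control the upper tail above a multiple of the mean and carry a factor $\log n$. They apply to geometrically ergodic chains with a one-step minorization, where $T$ may be infinite. An example in~\cite{adamczak} shows that the logarithm is needed in that generality. For scalar sums, Bernstein inequalities with the asymptotic variance are given in~\cite{paulin} for reversible chains, and in~\cite{lemanczyk} for general ones with a logarithm.

To our knowledge, \Cref{thm:main} is the first bound that combines the weak variance, the true mean and the absence of logarithms, even for uniformly ergodic chains.

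\subsubsection{Uniform Laws of Large Numbers}
No constant depends on the dimension, so the bounds pass to suprema over countable classes by monotone convergence. Applying the AM-GM inequality to \Cref{eq:main} gives the form common in statistics.

\begin{corollary}[Suprema of Empirical Processes]
Under the assumptions of \Cref{thm:main}, with probability at least $1-C_\epsilon\e^{-x}$ the variable $Z=\|S_n\|$ satisfies
\[
|Z-\E Z|\leqslant\epsilon\,\E Z+(1+\epsilon)\sqrt{2n\sigma^2x}+C_\epsilon Tx .
\]
\end{corollary}

For example, for sets of VC dimension $d\geqslant1$ the IID bound $a_j\leqslant C\sqrt{dj}$~\cite{blm} and \Cref{thm:iid} give $\E Z\leqslant C\sqrt{dnT}$.

\subsubsection{Missing Mass and Good-Turing Statistics}
The weak variance is essential for the next bound, where the strong variance would give only $\sqrt{nTx}$.

\begin{corollary}[Occupancy Statistics]\label{cor:occ}
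Let the chain be finite and irreducible. Let $F=\sum_yw(y)\min(n_y,p)$, with weights $w(y)\in[0,1]$ and an integer $p\geqslant1$. For every initial distribution, with probability at least $1-C\e^{-x}$,
\[
|F-\E F|\leqslant C\big(\sqrt{T\,\E F\,x}+Tx\big).
\]
\end{corollary}

Take $p=1$ and $w=\pi/\pi_*$, where $\pi_*=\max_y\pi(y)$. Then the missing mass deviates from its own mean $\mu_n$, in either direction, by at most
\[
C\big(\sqrt{T\pi_*(1-\mu_n)x}+T\pi_*x\big).
\]
This bound depends on $\pi_*$ and is aimed at undersampled sources. It complements the variance bounds of~\cite{wingit,skorski2026}, which are uniform in $\pi$.

The number of symbols seen exactly once is $\sum_y(2\min(n_y,1)-\min(n_y,2))$. Hence the Good-Turing estimator stays within $C(\sqrt{TDx}+Tx)/n$ of its mean, where $D$ is the expected number of distinct symbols. Its bias is a separate matter~\cite{wingit}. For IID bounds of this kind see~\cite{bbo}.

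\subsubsection{Optimality of the Hitting Time}
The parameter $T$ turns out to be the right one for each individual chain.

\begin{corollary}[Symmetric Statistics]\label{cor:sym}
Let the chain be finite and irreducible. Let $F=F(X_1,\ldots,X_n)$ be symmetric in its arguments and change by at most $1$ when one of them changes. For every initial distribution,
\[
\Pr\big[|F-\E F|>C\sqrt{nTx}\big]\leqslant C\e^{-x}.
\]
Conversely, if $T\geqslant2$, then $\Var F\geqslant cnT$ for some $n$, some such $F$ and some initial distribution. Here $c,C>0$ are absolute constants.
\end{corollary}

Related upper bounds use the mixing time~\cite{paulin} or regeneration times~\cite{adamczak}.

\section{Preliminaries}

The letters $c,C$ denote positive absolute constants, and $C_\epsilon$ depends only on $\epsilon$. They may change from line to line. We take $\epsilon$ below a small absolute constant and prove \Cref{eq:main} with $1+C\epsilon$ in place of $1+\epsilon$, which suffices. We fix a Borel selection of subgradients of $\Psi$. These, and all functionals $u$ below, lie in the dual unit ball.

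\subsection{Entropy}
Write $\Ent(Y)=\E[Y\log Y]-\E Y\log\E Y$. The following facts are in~\cite[Ch.~4 and 6]{blm}.

\begin{proposition}[Entropy Method]\label{prop:ent}
Assume that the expectations below are finite.

(a) For a function of independent variables, $\Ent\leqslant\sum_a\E\Ent_a$, where $\Ent_a$ acts on the $a$-th variable only.

(b) $\E[V\e^{\varphi}]\leqslant\Ent(\e^\varphi)+\E\e^\varphi\cdot\log\E\e^V$.

(c) If $\Ent(\e^{\lambda Z})\leqslant\frac12\lambda^2v\,\E\e^{\lambda Z}$ for $|\lambda|\leqslant\lambda_0$, then $\log\E\e^{\lambda(Z-\E Z)}\leqslant\frac12\lambda^2v$ in the same range. The latter implies that $|Z-\E Z|\leqslant\sqrt{2vx}+x/\lambda_0$ with probability at least $1-2\e^{-x}$.
\end{proposition}

\subsection{Independent Sums}

\begin{proposition}[Suprema of Squares]\label{prop:sq}
Let $D_a$ be finitely many independent symmetric random vectors with $\|D_a\|\leqslant b$. Let $V=\sup_u\sum_a\langle u,D_a\rangle_+^2$. Then for $s\geqslant0$,
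\begin{align*}
\log\E\e^{sV}&\leqslant b^{-2}(\e^{sb^2}-1)\,\E V,\\
\E V&\leqslant\sup_u\sum_a\E\langle u,D_a\rangle_+^2+4b\,\E\Big\|\sum_aD_a\Big\|.
\end{align*}
\end{proposition}

The first bound holds because $V/b^2$ is self-bounding~\cite[Ch.~6]{blm}. The second is symmetrization followed by contraction, since $t_+^2$ is $2b$-Lipschitz on $[-b,b]$; see~\cite[Ch.~11]{blm}.

\section{Proofs}

\subsection{From Hitting Times to Regeneration}

Fix
\[
L=\lceil16T\rceil,\quad K=\frac1L\sum_{t=L+1}^{2L}P^t,\quad\theta=\frac1{32},\quad q=1-\theta .
\]
The connection between hitting times, averaged mixing and minorization goes back to Aldous, Lov\'asz and Winkler~\cite{alw}. We prove the version we need.

\begin{lemma}[Consequences of the Hitting Time]\label{lem:hit}
\leavevmode

(a) If $h$ is a bounded real function with $|h-Ph|\leqslant1$, then $h$ is everywhere within $T$ of its $\pi$-median.

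(b) $|K(y,A)-\pi(A)|\leqslant1/8$ for all $y$ and $A$. Every finite measure invariant for $P$ or for $K^2$ is a multiple of $\pi$.

(c) There is a bounded $g$ with $g-Pg=f$ and $\|g(y)-g(z)\|\leqslant2T$ for all $y,z$.

(d) There is a probability measure $\nu$ with $K^2(y,\cdot)\geqslant\theta\nu$ for all $y$.
\end{lemma}

\begin{proof}
(a) If $\pi(B)\geqslant1/2$, optional stopping gives $|h(y)-\E_yh(X_{\tau_B})|\leqslant\E_y\tau_B\leqslant T$. Apply this to the sets where $h$ is at most, and at least, its median.

(b) The function $h=LK(\cdot,A)$ satisfies $h-Ph=P^{L+1}1_A-P^{2L+1}1_A$. By (a), $|h-\pi(h)|\leqslant2T\leqslant L/8$. Consequently $K$ contracts the supremum norm of centered functions by a factor $4$. So $K^j(y,\cdot)\to\pi$ uniformly, which identifies the invariant measures.

(c) Write $I-K=(I-P)H$, where $H$ is a polynomial in $P$. Then $g=H\sum_{j\geqslant0}K^jf$ is bounded and solves the equation. Apply (a) to each $\langle u,g\rangle$.

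(d) Let $\kappa(y,z)$ be a jointly measurable $\pi$-density of the absolutely continuous part of $K(y,\cdot)$. By (b), $\pi\{z:\kappa(y,z)<1/2\}\leqslant1/4$ for every $y$. By Fubini's theorem and Markov's inequality, the set
\[
A=\big\{z:\pi\{y:\kappa(y,z)<1/2\}\leqslant1/2\big\}
\]
has $\pi(A)\geqslant1/2$. For $z\in A$ and every $y$,
\[
\int\kappa(y,y')\kappa(y',z)\,\pi(dy')\geqslant\tfrac14\big(1-\tfrac14-\tfrac12\big)=\tfrac1{16}.
\]
Take $\nu=\pi(\cdot\mid A)$.
\end{proof}

We replace $S_t$ by the martingale
\begin{align*}
M_t&=\sum_{s=1}^t\big(g(X_s)-Pg(X_{s-1})\big)\\
&=S_t+Pg(X_t)-Pg(X_0).
\end{align*}
It satisfies
\begin{align}\label{eq:close}
\|M_t-S_t\|\leqslant2T,\quad\|M_t-M_s\|\leqslant|t-s|+2T.
\end{align}
Put $f_u=\langle u,f\rangle$ and $g_u=\langle u,g\rangle$. One step of $\langle u,M\rangle$ has conditional variance $\Gamma_u=P(g_u^2)-(Pg_u)^2$. Subtracting the median from $g_u$, we get
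\begin{align}\label{eq:var}
\sigma^2(u)=\pi(\Gamma_u)=\pi\big(f_u(g_u+Pg_u)\big)\leqslant2T\,\pi(|f_u|).
\end{align}

Next we apply the splitting construction of~\cite{nummelin,athreyaney}. Cut the path into consecutive \emph{pieces}. Their lengths are IID and independent of the chain, each being the sum of two independent uniform variables on $\{L+1,\ldots,2L\}$. The endpoints of the pieces then move according to $K^2$. The increment of $M$ along a piece is a function of that piece, and has norm at most $5L$.

Using independent uniform variables, we mark a piece from $y$ to $z$ with probability $\theta\frac{d\nu}{dK^2(y,\cdot)}(z)$. Marked pieces are called \emph{links}. Given the previous pieces and marks, a piece is a link with probability $\theta$, and in that case its endpoint has law $\nu$. Let $\Lambda(y,\cdot)$ be the law of a piece started at $y$, conditioned on not being a link.

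Let $\rho_0<\rho_1<\cdots$ be the times at which links end. The chain is Markov, and the $\rho_i$ are stopping times, in its natural filtration enlarged by all the auxiliary variables. The $i$-th \emph{block} is the path between $\rho_{i-1}$ and $\rho_i$. We set
\[
\xi_i=M_{\rho_i}-M_{\rho_{i-1}},\qquad\Sigma_k=\sum_{i=1}^k\xi_i .
\]

Blocks can be generated from independent \emph{words}. A word is $W=(Y,U;\gamma_1,\ldots,\gamma_G)$. Here $Y\sim\nu$, $U$ is uniform on $[0,1]$, and $\Pr[G=j]=\theta q^j$ for $j\geqslant0$, all independently. The $\gamma_j$ are successive pieces drawn from $\Lambda$, starting at $Y$. We call $(Y,U)$ the root.

Given IID words $W_1,W_2,\ldots$, let block $i$ consist of the pieces of $W_i$ followed by a link to $Y_{i+1}$. The link is drawn from its conditional law given its endpoints, using the seed $U_i$. This reproduces the joint law of the blocks. In particular, \emph{block $i$ is a fixed function of $(W_i,W_{i+1})$}.

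\begin{lemma}[Blocks]\label{lem:blocks}
The mean block length $m$ lies in $[2L,128L]$. The variables $\langle u,\xi_i\rangle$ are centered and orthogonal, with variance $m\sigma^2(u)$. For $j\geqslant0$ and $x\geqslant1$,
\begin{align}\label{eq:clock}
\Pr\big[|\rho_j-jm|>CL(\sqrt{jx}+x)\big]\leqslant C\e^{-x}.
\end{align}
\end{lemma}

\begin{proof}
A block has length between $2L$ and $4L(G+1)$, and so does the initial segment up to $\rho_0$. This gives the range of $m$. Bernstein's inequality for sub-exponential variables, applied separately to odd and even blocks, gives \Cref{eq:clock}.

Centering and orthogonality follow by optional stopping. Both ends of a block have law $\nu$, so its expected occupation measure $\E\sum_{\rho_{i-1}\leqslant t<\rho_i}\delta_{X_t}$ is $P$-invariant. It therefore equals $m\pi$. Integrating $\Gamma_u$ against it gives the variance.
\end{proof}

\subsection{Editing Words}

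We first explain the idea. Words form a tree, in which the parent of a word is obtained by deleting its last piece. A step in this tree changes $\Sigma_k$ by $O(T)$, however long the word is. The weight of a level decays geometrically, so the walk on the tree has a spectral gap. For the purpose of bounding variances, a bounded number of steps is therefore almost as good as complete resampling.

An \emph{edit} is a step of the following kernel $Q$ on words.
\begin{itemize}
\item With probability $q/4$, append a piece drawn from $\Lambda$.
\item With probability $1/4$, \emph{retract}: delete the last piece if $G\geqslant1$, and redraw the root if $G=0$.
\item Otherwise do nothing.
\end{itemize}

\begin{lemma}[Edits]\label{lem:edit}
The kernel $Q$ is reversible for the law of a word, positive semidefinite, and has spectral gap at least $\theta^2/32$. An edit of one word changes $\Sigma_k$ by at most $20L$ in norm.
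\end{lemma}

\begin{proof}
Appending $\gamma$ to a word ending at $y$ multiplies its weight by $q\Lambda(y,d\gamma)$, so appending and deleting are in detailed balance. Redrawing the root is also reversible. Since $Q$ does nothing with probability at least $1/2$, it is positive semidefinite.

For the gap, let $h$ be square integrable. Draw a root followed by infinitely many pieces, and let $h_j$ be the value of $h$ on the prefix with $j$ pieces. Let $h_{-1}$ be its value on an independent root with no pieces. Put $d_j=h_j-h_{j-1}$. Then
\[
q^{j/2}(h_j-h_{-1})=\sum_{i=0}^jq^{(j-i)/2}\,q^{i/2}d_i .
\]
Young's convolution inequality and $1-\sqrt q\geqslant\theta/2$ give
\[
\Var h\leqslant\E\sum_{j\geqslant0}\theta q^j(h_j-h_{-1})^2\leqslant\frac4{\theta^2}\,\E\sum_{j\geqslant0}\theta q^jd_j^2 .
\]
The last expectation is the mean squared change of $h$ under a retraction. It is thus at most $8\langle h,(I-Q)h\rangle$, which proves the gap.

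Appending or deleting a piece affects only that piece and the following link. Redrawing the root of a word with no pieces affects only the two adjacent links. In each case at most two pieces disappear and at most two appear, each contributing at most $5L$.
\end{proof}

A spectral gap yields an entropy inequality for functions with small increments. This principle is due to Bobkov and Ledoux~\cite{bobkovledoux}. We need a discrete version with an asymptotically exact constant.

\begin{lemma}[From Variance to Entropy]\label{lem:mlsi}
Let $(W,W')$ be one stationary step of a reversible kernel with spectral gap at least $1-\epsilon$. Write $\varphi=\varphi(W)$ and $\Delta=\varphi(W)-\varphi(W')$. If $|\Delta|\leqslant\epsilon$ almost surely and $\E[(1+|\varphi|)\e^\varphi]<\infty$, then
\[
\Ent(\e^\varphi)\leqslant\frac{1+C\epsilon}4\,\E[\Delta^2\e^\varphi].
\]
\end{lemma}

\begin{proof}
Let $J(t)=t\e^t-\e^t+1$ and $\psi(t)=\operatorname{sgn}(t)\sqrt{J(t)}$. The function $\psi$ increases continuously from $-1$ to $\infty$. The claim is unaffected by adding a constant to $\varphi$, so we may assume $\E\psi(\varphi)=0$. From $y\log y\geqslant y-1$ we get
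\[
\Ent(\e^\varphi)\leqslant\E J(\varphi)=\Var\psi(\varphi).
\]

We have $J(t)\geqslant t^2\e^t/(2+t_+)$. For $t\geqslant0$ this is the inequality $\e^{-t}\geqslant\frac{2-t}{2+t}$, and for $t<0$ it follows from the exponential series. Hence $\psi'(t)^2\leqslant\e^t(2+t_+)/4$. The spectral gap and the mean value theorem now give
\[
\E J(\varphi)\leqslant\frac{\e^\epsilon}{8(1-\epsilon)}\,\E\big[\Delta^2\e^\varphi(2+\epsilon+\varphi_+)\big].
\]
Where $\varphi>\epsilon$, the lower bound on $J$ shows that
\[
\Delta^2\varphi\e^\varphi\leqslant\epsilon^2(1+2/\epsilon)J(\varphi)\leqslant3\epsilon J(\varphi).
\]
Therefore
\[
\E J(\varphi)\leqslant\frac{\e^\epsilon\big((2+2\epsilon)\E[\Delta^2\e^\varphi]+3\epsilon\,\E J(\varphi)\big)}{8(1-\epsilon)},
\]
and rearranging finishes the proof.
\end{proof}

\subsection{Concentration at Regeneration Times}

We now run the IID argument with edits in place of resampling. Words are edited in groups, so that few blocks are counted twice. This is what preserves the Gaussian constant.

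\begin{lemma}[Fixed Number of Blocks]\label{lem:reg}
Let $Z=\Psi(\Sigma_k)$. For $|\lambda|\leqslant1/(C_\epsilon T)$ we have $\log\E\e^{\lambda(Z-\E Z)}\leqslant\lambda^2v/2$, where
\[
v=(1+C\epsilon)km\sigma^2+C_\epsilon T\,\E\|\Sigma_k\| .
\]
\end{lemma}

\begin{proof}
Let $r$ be the least integer with $r\geqslant1/\epsilon$ and $(1-\theta^2/32)^r\leqslant\epsilon$. Split $W_1,\ldots,W_{k+1}$ into consecutive groups of $r$ words, the last possibly shorter. Obtain $W_i'$ from $W_i$ by $r$ edits, independently for each $i$. On a group this is a tensor power of $Q^r$. It is reversible and positive semidefinite, with gap at least $1-\epsilon$.

Let $\Sigma_k^{(a)}$ and $Z^{(a)}$ be computed with the edited words in group $a$, and set $D_a=\Sigma_k-\Sigma_k^{(a)}$. By \Cref{lem:edit}, $\|D_a\|\leqslant b:=20Lr^2$. Fix $|\lambda|\leqslant\epsilon/b$. All exponential moments used below are finite, because $\|\Sigma_k\|\leqslant5L\sum_i(G_i+1)$ and $\epsilon$ is small.

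\emph{Step 1: entropy.} \Cref{prop:ent}(a) and \Cref{lem:mlsi} give
\[
\Ent(\e^{\lambda Z})\leqslant\frac{1+C\epsilon}4\lambda^2\sum_a\E\big[(Z-Z^{(a)})^2\e^{\lambda Z}\big].
\]
The pair $(Z,Z^{(a)})$ is exchangeable, so
\begin{align*}
\E\big[(Z^{(a)}-Z)_+^2\e^{\lambda Z}\big]&=\E\big[(Z-Z^{(a)})_+^2\e^{\lambda Z^{(a)}}\big]\\
&\leqslant\e^\epsilon\,\E\big[(Z-Z^{(a)})_+^2\e^{\lambda Z}\big].
\end{align*}
If $u$ is the subgradient of $\Psi$ at $\Sigma_k$, then $Z-Z^{(a)}\leqslant\langle u,D_a\rangle$ for all $a$ at once. With $V=\sup_u\sum_a\langle u,D_a\rangle_+^2$ we obtain
\begin{align}\label{eq:entV}
\Ent(\e^{\lambda Z})\leqslant\frac{1+C\epsilon}2\lambda^2\,\E[V\e^{\lambda Z}].
\end{align}

\emph{Step 2: weak variance.} By reversibility, $D_a$ is symmetric. Let $k_a$ be the number of blocks $i\leqslant k$ for which $W_i$ or $W_{i+1}$ lies in group $a$. Then $\sum_ak_a\leqslant k+k/r$.

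Let $H$ be the sum of $\langle u,\xi_i\rangle$ over these $k_a$ blocks, and let $H'$ be its value after editing group $a$. Positive semidefiniteness gives $\E[HH']\geqslant0$. So by \Cref{lem:blocks},
\[
\E\langle u,D_a\rangle_+^2=\tfrac12\E(H-H')^2\leqslant\E H^2\leqslant k_am\sigma^2 .
\]

\emph{Step 3: the supremum.} We have $V\leqslant V_0+V_1+V_2$, where $V_j$ is defined like $V$ but with $a\equiv j\pmod3$. Within one residue class the $D_a$ are independent, as they involve disjoint sets of words. Their sum is the change in $\Sigma_k$ when all groups of that class are edited together. The edited sum has the same law as $\Sigma_k$, and so
\[
\E\Big\|\sum_{a\equiv j}D_a\Big\|\leqslant2\,\E\|\Sigma_k\| .
\]
\Cref{prop:sq} now gives
\[
\sum_j\E V_j\leqslant v_0:=(1+\epsilon)km\sigma^2+24b\,\E\|\Sigma_k\| .
\]
For $s=\epsilon/(3b^2)$, H\"older's inequality and the same proposition give
\[
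\log\E\e^{sV}\leqslant\tfrac13\sum_j\log\E\e^{3sV_j}\leqslant(1+\epsilon)sv_0 .
\]

\emph{Step 4: decoupling.} By \Cref{prop:ent}(b),
\[
\E[V\e^{\lambda Z}]\leqslant s^{-1}\Ent(\e^{\lambda Z})+(1+\epsilon)v_0\,\E\e^{\lambda Z}.
\]
Insert this into \Cref{eq:entV}. Since $\lambda^2/s\leqslant3\epsilon$, the entropy term can be absorbed on the left. \Cref{prop:ent}(c) then applies with $(1+C\epsilon)v_0$.
\end{proof}

\subsection{Returning to a Fixed Sample Size}

It is not enough to bound the norm of the difference between $M_n$ and a nearby $\Sigma_k$, as that norm can exceed the fluctuations we want to prove. We use convexity instead. Forward in time, $\Psi(M_t)$ can drop only as much as a scalar martingale does. Its expected rise is controlled by the symmetry between blocks.

\begin{lemma}[Scalar Maximal Inequality]\label{lem:max}
For every initial distribution, fixed $u$, $h>0$ and $x\geqslant1$,
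\[
\Pr\Big[\max_{t\leqslant h}|\langle u,M_t\rangle|>C\big(\sqrt{h\sigma^2x}+Tx\big)\Big]\leqslant C\e^{-x}.
\]
\end{lemma}

\begin{proof}
Replacing $f$ by $f_u$, we may assume that $M$ is real. Put $k=\lceil h/L\rceil$, so that $\rho_k\geqslant h$. Apply \Cref{lem:reg} with $\Psi(s)=s$ and a fixed $\epsilon$. We have $\E\Sigma_k=0$ and $\E|\Sigma_k|\leqslant\sqrt{km\sigma^2}$, and $\sigma^2\leqslant2T$ by \Cref{eq:var}. Hence $v\leqslant C(h\sigma^2+T^2)$.

The martingale $M_{(\rho_0+t)\wedge\rho_k}-M_{\rho_0}$ is bounded in $L^2$ and ends at $\Sigma_k$. Doob's inequality for its exponentials extends the Chernoff bound for $\Sigma_k$ to its maximum. For $t\leqslant\rho_0$ we have $|M_t|\leqslant\rho_0+2T$, which is handled by \Cref{eq:clock} with $j=0$.
\end{proof}

\begin{lemma}[Comparison of Means]\label{lem:means}
For $0\leqslant i<j$,
\begin{align}\label{eq:means}
\E\Psi(\Sigma_j)-\E\Psi(\Sigma_i)\leqslant\frac{j-i}j\,\E\|\Sigma_j\|+20L .
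\end{align}
Moreover, if $k=\lfloor n/m\rfloor\geqslant2$, then
\begin{align}\label{eq:A}
A:=\max_{j\leqslant2k}\E\|\Sigma_j\|\leqslant C(\E\|S_n\|+T).
\end{align}
\end{lemma}

\begin{proof}
Redirect the link of block $j$ to $Y_1$, which closes the first $j$ words into a cycle. Call the resulting increments $\xi^\circ_1,\ldots,\xi_j^\circ$, and their sum $\Sigma^\circ$. Only the last increment has changed, and $\|\Sigma^\circ-\Sigma_j\|\leqslant10L$.

Let $u$ be the subgradient at $\Sigma^\circ$. Cyclic shifts of the words preserve their joint law and the value of $\Sigma^\circ$. Therefore $\E\langle u,\xi_l^\circ\rangle$ does not depend on $l$, and
\[
\E[\Psi(\Sigma^\circ)-\Psi(\Sigma_i)]\leqslant\sum_{l=i+1}^j\E\langle u,\xi_l^\circ\rangle=\frac{j-i}j\,\E\langle u,\Sigma^\circ\rangle .
\]
This proves \Cref{eq:means}.

For \Cref{eq:A}, first let $j\leqslant k/2$. By \Cref{eq:close},
\[
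\|\Sigma_j\|\leqslant\|M_{\rho_j\wedge n}\|+(\rho_j-n)_++\rho_0+4T .
\]
As $\|M_t\|$ is a submartingale, the first term has mean at most $\E\|S_n\|+2T$. As $jm\leqslant n/2$, the second is at most $(\rho_j-jm)^2/(2n)$. By \Cref{eq:clock}, its mean is at most $CL^2(j+1)/n\leqslant CL$. Also $\E\rho_0\leqslant CL$.

Finally, $\E\|\Sigma_j\|$ is subadditive in $j$, and each $j\leqslant2k$ is a sum of at most six integers not exceeding $k/2$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
By \Cref{eq:close} it suffices to treat $\Psi(M_n)$. Let $k=\lfloor n/m\rfloor$ and $z=\E\Psi(\Sigma_k)$. We claim that for every $x\geqslant1$, with probability at least $1-C\e^{-x}$,
\begin{multline}\label{eq:z}
|\Psi(M_n)-z|\leqslant(1+C\epsilon)\sqrt{2n\sigma^2x}\\
+C_\epsilon\Big(\sqrt{T\,\E\|S_n\|\,x}+Tx\Big).
\end{multline}
If $x>c\epsilon^4k$, then $n\leqslant C_\epsilon Tx$. The claim is then immediate, since the left side is at most $2n+4T$.

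Otherwise let $d=\lceil C_1\sqrt{kx}\rceil$, with $C_1$ a large absolute constant. Choosing $c$ small makes $d\leqslant\epsilon^2k/2$, and in particular $k\geqslant2$. By \Cref{eq:clock}, outside an event of probability $C\e^{-x}$ we have $\rho_0\leqslant CTx$ and
\[
n-2dm\leqslant\rho_{k-d}\leqslant n\leqslant\rho_{k+d}\leqslant n+2dm .
\]
Note that $2dm\leqslant\epsilon^2n$.

If $\rho$ is a stopping time and $u$ is the subgradient at $M_\rho$, then
\[
\Psi(M_{\rho+t})\geqslant\Psi(M_\rho)+\langle u,M_{\rho+t}-M_\rho\rangle .
\]
The functional $u$ is known at time $\rho$. By the strong Markov property, \Cref{lem:max} controls the last term for all $t\leqslant\epsilon^2n$. We use this at $\rho=\rho_{k-d}$ and at $\rho=n$. Since $\|M_{\rho_j}-\Sigma_j\|\leqslant\rho_0+2T$, with probability at least $1-C\e^{-x}$ we obtain
\begin{align}\label{eq:sandwich}
\Psi(\Sigma_{k-d})-\delta\leqslant\Psi(M_n)\leqslant\Psi(\Sigma_{k+d})+\delta,
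\end{align}
where $\delta=C(\epsilon\sqrt{n\sigma^2x}+Tx)$.

By \Cref{lem:reg}, with probability at least $1-4\e^{-x}$ both variables $\Psi(\Sigma_{k\pm d})$ are within
\[
(1+C\epsilon)\sqrt{2n\sigma^2x}+C_\epsilon\big(\sqrt{TAx}+Tx\big)
\]
of their means. By \Cref{eq:means}, both $\E\Psi(\Sigma_{k+d})-z$ and $z-\E\Psi(\Sigma_{k-d})$ are at most
\[
\frac dkA+20L\leqslant C\big(\sqrt{TAx}+T\big),
\]
where we used the trivial bound $A\leqslant CkT$. Together with \Cref{eq:A,eq:sandwich}, this proves \Cref{eq:z}.

Integrating the tail in \Cref{eq:z} gives
\[
|\E\Psi(M_n)-z|\leqslant C\sqrt{n\sigma^2}+C_\epsilon\big(\sqrt{T\,\E\|S_n\|}+T\big).
\]
For $x\geqslant\epsilon^{-2}$ we may thus replace $z$ by $\E\Psi(M_n)$ in \Cref{eq:z}, changing only the constants. For $x<\epsilon^{-2}$ the theorem holds trivially once $C_\epsilon$ is large enough.
\end{proof}

\subsection{Combining with IID Bounds}

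To prove \Cref{thm:iid} we sort the observations by their distance from the end of their block. Those lying $j$ pieces before the end are dominated by an IID sample thinned at rate $q^j$.

\begin{proof}[Proof of \Cref{thm:iid}]
Let $k=\lceil n/L\rceil\leqslant\lceil n/T\rceil$, so that $\rho_k\geqslant n$. The sum $S=\sum_{\rho_0<t\leqslant\rho_k}f(X_t)$ has mean zero. Optional stopping and \Cref{eq:close} give $\E\|S_n\|\leqslant\E\|S\|+CT$.

Let $\zeta_{ijs}$ be the state at step $s$ of the piece lying $j$ places before the link of block $i$, where $j=0$ refers to the link itself. If no such step exists, let it be a dummy state on which $f$ vanishes. Then
\[
S=\sum_{j\geqslant0}\sum_{s=1}^{4L}\sum_{i=1}^k\big(f(\zeta_{ijs})-\E f(\zeta_{ijs})\big).
\]

The expected counting measure of the starting points of the pieces in a block is $K^2$-invariant and has mass $1/\theta$. So it equals $32\pi$. Since $\pi P^s=\pi$, the corresponding measure for step $s$ of these pieces is at most $32\pi$. A piece that is not a link lies $j\geqslant1$ places before the link with conditional probability $\theta q^{j-1}\leqslant q^j$. Hence the law of $\zeta_{ijs}$ on $\mathcal X$ is at most $32q^j\pi$.

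Fix $j$, $s$ and the parity of $i$, so that the $\zeta_i=\zeta_{ijs}$ are independent. Let $\varepsilon_i$ be random signs and let $\beta_i$ be Bernoulli variables with mean $1/32$, all independent. Symmetrization and Jensen's inequality give
\[
\E\Big\|\sum_i\big(f(\zeta_i)-\E f(\zeta_i)\big)\Big\|\leqslant64\,\E\Big\|\sum_i\varepsilon_i\beta_if(\zeta_i)\Big\| .
\]
A point retained by $\beta_i$ has law at most $q^j\pi$. It can therefore be produced by drawing from $\pi$ with probability $q^j$ and then possibly rejecting the result. Restoring the rejected terms can only increase the expected norm of a sum with random signs. Removing the signs costs a factor $2$. So the right side is at most $128\,\E a_{N_j}$, where $N_j\sim\mathrm{Bin}(k,q^j)$ and $a_0=0$. We conclude that
\[
\E\|S\|\leqslant CT\sum_{j\geqslant0}\E a_{N_j}.
\]

The sequence $(a_l)$ is nondecreasing and subadditive, with $a_l\leqslant l$. Thus the terms with $kq^j<1$ sum to at most $32$. For the other terms, with $l=\lceil kq^j\rceil$,
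\[
\E a_{N_j}\leqslant\E\lceil N_j/l\rceil\,a_l\leqslant2a_l\leqslant8\sum_{l/2\leqslant i\leqslant l}\frac{a_i}i .
\]
Each $i\leqslant k$ appears here for at most $C$ values of $j$, which proves \Cref{eq:hardy}.
\end{proof}

\subsection{Occupancy and Symmetric Statistics}

Both remaining corollaries use labels that make the observations distinct. Attach to each $X_t$ an independent uniform label from $\{1,\ldots,N\}$. Let $\tilde\pi$ be the stationary distribution of the labelled chain. By \Cref{lem:hit}(b), this chain hits any set of measure at least $1/2$ within $2L$ steps with probability at least $3/8$, from any state. Its parameter in \Cref{eq:T} is therefore at most $CT$. As $N\to\infty$, the $n$ labels are distinct with probability tending to one.

\begin{proof}[Proof of \Cref{cor:occ}]
Let $B$ range over the subsets of $\mathcal X\times\{1,\ldots,N\}$ with at most $p$ points above each state. Take $f=(w1_B-\tilde\pi(w1_B))_B$ with the maximum norm. Since $\tilde\pi(B)\leqslant p/N$, \Cref{eq:var} gives $\sigma^2\leqslant CTp/N$. When the labels are distinct, $\|S_n\|$ is within $np/N$ of $F$. Apply \Cref{thm:main} with $\epsilon=1/2$ and let $N\to\infty$.
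\end{proof}

\begin{proof}[Proof of \Cref{cor:sym}]
Let $B$ range over the $n$-element sets of labelled states, and define $F(B)$ by ignoring labels. Take $f=(1_B-\tilde\pi(B))_B$ with the maximum norm, and
\[
\Psi(s)=\max_B\big(F(B)-n+n\tilde\pi(B)+s_B\big).
\]
If the labelled sample is an $n$-element set $B_0$, then
\[
\Psi(S_n)=\max_B\big(F(B)-|B_0\setminus B|\big)=F(B_0).
\]
Here $\|S_n\|\leqslant n$, and $\sigma^2\to0$ as $N\to\infty$. \Cref{thm:main} gives the deviation $C(\sqrt{nTx}+Tx)$. The term $Tx$ can be dropped because $|F-\E F|\leqslant n$.

For the converse, let $y$ and $B$ attain \Cref{eq:T}. Take $n=\lfloor T/2\rfloor$ and $F=\sum_{t=1}^n1_B(X_t)$. The Markov property gives $T\leqslant n+T\Pr_y[\tau_B>n]$, so $\Pr_y[F=0]\geqslant1/2$. Also $\E_\pi F\geqslant n/2$, so $\Pr_\pi[F\geqslant n/4]\geqslant1/3$. Starting from $(\delta_y+\pi)/2$, we get
\[
\Var F\geqslant\tfrac14\cdot\tfrac16\cdot(n/4)^2\geqslant cnT.\qedhere
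\]
\end{proof}

\section{Conclusion}

For bounded summands and chains with $T<\infty$, Talagrand's inequality keeps its IID form. The Gaussian term is governed by the asymptotic variance, and the other terms pay only for the hitting time of large sets. The constants produced by our proof are large, and finding practical ones remains open.

\end{document}
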